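# A Short Decidability Proof for the ∃□+□∃ Bundled Fragment of First-Order Modal Logic over Increasing Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bundled fragment of First-order Modal Logic, every quantifier is attached to a modality. The fragment $\exists\Box+\Box\exists$ lacks the finite model property, and Joshi and Padmanabha (2025) stated that its satisfiability problem is nevertheless decidable. We give a short, self-contained proof of this theorem in the same setting: increasing domain models on arbitrary frames, predicates of any arity, and no equality, constants or function symbols. We name witnesses by words, keep the tableau infinite, and test whether it is open with a tree automaton that has no acceptance condition.

An appendix, which the proof does not use, shows that the original finite tableau accepts an unsatisfiable formula. It also shows that the problem is non-elementary, so the 2NExpTime bound originally stated cannot hold.

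## 1 Introduction

First-order Modal Logic (FOML) combines quantification over individuals with the modalities $\Box$ and $\Diamond$. Few restrictions make it decidable: unary predicates already give undecidability (Kripke 1962). One successful restriction is *monodicity*, which allows at most one free variable under each modality (Wolter and Zakharyaschev 2001).

*Bundling* is a different restriction. It leaves variables and arities alone, but admits a quantifier only as part of a compound operator such as $\exists x\Box$ or $\Box\exists x$. The idea is due to Wang (2017) and was developed by Padmanabha, Ramanujam and Wang (2018). Liu et al. (2023) classified the combinations of bundles over increasing domain models with one exception, $\exists\Box+\Box\exists$, which they showed can force infinite domains.

Joshi and Padmanabha (2025) address this case, and theirs is the only earlier argument we know. They arrange witnesses in *skolem-forests*, cut a branch when a type appears three times, and obtain a finite tableau. To recover a model, they repeatedly extend the tableau and pass to a limit.

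**Our contribution.** We give a direct proof of their decidability theorem.

**Theorem 1.** *Satisfiability of $\exists\Box+\Box\exists$ formulas (without equality, constants or function symbols) over increasing domain models is decidable.*

We never cut a branch, so there is nothing to repair afterwards. The proof rests on one invariant: at each world of the tableau, an instance of a subformula is determined by the value of its innermost variable. Hence witnesses can be named by unary Skolem terms, that is, by words. For the same reason, the choices made at a world are just sets of words, which a tree automaton can guess. The proof invokes no external theorem. In particular, one subset construction takes the place of Rabin's theorem.

Two accompanying claims of Joshi and Padmanabha are not reproved, because they fail as stated in the arXiv version of June 2025. These are the characterization of satisfiability by their finite tableau and the resulting 2NExpTime bound (see Appendix A). Theorem 7 replaces the characterization.

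Several ingredients are borrowed. Our invariant builds on their observations that a world needs at most one nested $\forall$ formula and that the witnesses form a forest. The rule for $\Diamond$ follows the earlier tableaux for bundled fragments. Reading unary terms as a tree and compiling monadic formulas into automata are classical methods (Rabin 1969; Börger, Grädel and Gurevich 2001). Our subset construction is an easy form of alternation removal (cf. Muller and Schupp 1995). Jeandel and Theyssier (2013) relate similar formulas to local constraints on the grid.

**Organization of the paper.** Section 2 recalls the logic and Section 3 fixes a normal form. Section 4 defines the tableau, whose soundness and completeness are shown in Sections 5 and 6. Section 7 decides whether an open tableau exists, and Section 8 concludes.

## 2 Preliminary

**Definition 2 (FOML syntax).** Formulas are built from atoms $P(x_1,\dots,x_n)$, where the $x_i$ are variables, using $\neg,\land,\lor,\exists,\forall,\Box$ and $\Diamond$. A *literal* is an atom or a negated atom.

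**Definition 3 (FOML structure and semantics).** An *increasing domain model* $\mathcal M$ has a countable set of worlds with an accessibility relation $\to$. Each world $w$ has a non-empty countable domain $\delta(w)$ and interprets the predicates over it. We require $\delta(w)\subseteq\delta(v)$ whenever $w\to v$. At $w$, quantifiers range over $\delta(w)$, and $\Box\varphi$ (respectively $\Diamond\varphi$) holds if $\varphi$ holds under the same assignment at every (respectively some) $v$ with $w\to v$.

A formula is *satisfiable* if it holds at some world $w$ of such a model under some assignment into $\delta(w)$. We write $w\models\varphi$ when the model is understood.

### 2.1 Bundled fragments

In $\exists\Box+\Box\exists$, quantifiers occur only in the operators $\exists x\Box$ and $\Box\exists x$ and in their duals $\forall x\Diamond$ and $\Diamond\forall x$. Boolean connectives and plain modalities are unrestricted.

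## 3 ∃□+□∃ fragment

Domains are non-empty, so vacuous quantifiers are harmless. After pushing negations inward and inserting such quantifiers, every formula of the fragment is generated by

$$\varphi::=\text{literal}\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\exists x\Box\exists y\,\varphi\mid\forall x\Diamond\forall y\,\varphi .$$

We call the last two forms *box formulas* and *diamond formulas*. The proof applies to every formula of this grammar.

It suffices to treat sentences. Indeed, $\varphi$ is satisfiable iff $(\exists x\Box\varphi)\land\Diamond\forall y(Py\lor\neg Py)$ is: given a world satisfying $\varphi$, add a new world that has the same domain and sees only that world. The converse is immediate.

Fix a sentence $\theta$ of the grammar in which no variable is quantified twice. *Subformula* means an occurrence of a subformula in the sense of this grammar. Its *depth* is the number of modalities above it. The *bodies* are $\theta$ and the immediate subformulas of box and diamond formulas. Every subformula $\varphi$ is reached from a unique body $\varphi^\circ$ by descending through zero or more Boolean connectives.

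Let $\Sigma$ be the set of existentially quantified variables of $\theta$. Our individuals are words over $\Sigma$.

- $C_k$ is the set of words over the variables $x,y$ of the box formulas $\exists x\Box\exists y\,\psi$ of depth less than $k$.
- $D_k$ is defined in the same way, but also allows the first variable $x$ of each box formula of depth $k$.

Thus $\{\varepsilon\}=C_0\subseteq D_0\subseteq C_1\subseteq D_1\subseteq\cdots$. Worlds at distance $k$ from the root will have domain $D_k$.

## 4 Tableau rules for ∃□+□∃

**Definition 4 (Labels).** The *key* of a tuple of words is its last entry, or $\varepsilon$ if the tuple is empty. A *$k$-instance* $\varphi(\bar a)$ consists of a subformula $\varphi$ of depth $k$ and a tuple $\bar a$ of $2k$ words, with key in $D_k$ and all other entries in $C_k$. The tuple gives values to the variables quantified above $\varphi$, outermost first.

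A set of instances is *thin* if it contains at most one instance for each subformula and key. A *$k$-label* is a thin set of $k$-instances of bodies.

For a label $\Gamma$, put $\Gamma^+=\{\varphi(\bar a)\mid\varphi^\circ(\bar a)\in\Gamma\}$. This set is also thin. An instance of a literal *asserts* the expression $P(\bar c)$ or $\neg P(\bar c)$ obtained by replacing the variables with their values.

**Definition 5 (Tableau rules).** Let $\Gamma$ be a $k$-label.

*(Boolean rule.)* A *Hintikka set* for $\Gamma$ is a set $H$ with $\Gamma\subseteq H\subseteq\Gamma^+$ such that:

1. if $(\alpha\land\beta)(\bar a)\in H$, then $\alpha(\bar a)\in H$ and $\beta(\bar a)\in H$;
2. if $(\alpha\lor\beta)(\bar a)\in H$, then $\alpha(\bar a)\in H$ or $\beta(\bar a)\in H$;
3. no two members of $H$ assert $P(\bar c)$ and $\neg P(\bar c)$.

*($\Diamond$-rule.)* Each diamond instance $(\forall x'\Diamond\forall y'\chi)(\bar b)\in H$ and each $c\in D_k$ give a *successor* of $H$, namely

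$$\{\chi(\bar b,c,d)\mid d\in D_{k+1}\}\ \cup\ \{\psi(\bar a,ax,ay)\mid(\exists x\Box\exists y\,\psi)(\bar a)\in H,\ a=\operatorname{key}(\bar a)\}.\tag{1}$$

Here $ax$ is the word $a$ followed by the letter $x$.

**Proposition 6.** *Every successor is a $(k+1)$-label.*

*Proof.* In (1), the keys lie in $D_{k+1}$ and the other entries lie in $D_k\subseteq C_{k+1}$. The instances of $\chi$ differ only in their keys. For an instance of $\psi$, the key $ay$ determines $a$, and $a$ determines $\bar a$ because $H$ is thin. ∎

An *open tableau* for a label $\Gamma$ consists of a Hintikka set $H$ for $\Gamma$ and an open tableau for each successor of $H$. The recursion stops at the modal depth of $\theta$, where there are no diamond formulas. We call $\Gamma$ *open* if it has an open tableau.

**Theorem 7.** *The sentence $\theta$ is satisfiable in an increasing domain model iff the $0$-label $\{\theta\}$ is open.*

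## 5 Soundness

For $h:D_k\to\delta(w)$, say that $h$ *verifies* $\varphi(\bar a)$ at $w$ if $w\models\varphi(h\bar a)$, where $h$ is applied to each entry.

**Lemma 8.** *Let $\Gamma$ be a $k$-label, $w$ a world of a model, and $g:C_k\to\delta(w)$. If every extension $h:D_k\to\delta(w)$ of $g$ verifies all of $\Gamma$ at $w$, then $\Gamma$ is open.*

*Proof.* We use downward induction on $k$.

First extend $g$ to $h$ by recursion on word length. Suppose $\Gamma^+$ contains a box instance $(\exists x\Box\exists y\,\psi)(\bar a)$ with key $a$. Then $ax\in D_k\setminus C_k$, and by thinness no other instance gives the word $ax$. When we reach $ax$, the tuple $h\bar a$ is already defined, since $a$ is shorter and the other entries lie in $C_k$. If $w\models(\exists x\Box\exists y\,\psi)(h\bar a)$, choose $h(ax)\in\delta(w)$ so that

$$w\models\Box\exists y\,\psi(h\bar a,h(ax),y).\tag{2}$$

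All other new values are arbitrary elements of $\delta(w)$.

Let $H$ consist of the members of $\Gamma^+$ that $h$ verifies at $w$. It contains $\Gamma$ by hypothesis and satisfies conditions 1–3 by the semantics. So $H$ is a Hintikka set for $\Gamma$.

Let $\Gamma'$ be a successor of $H$, as in (1). Its diamond instance is verified, so there is a world $v$ with $w\to v$ and

$$v\models\forall y'\,\chi(h\bar b,h(c),y').\tag{3}$$

Extend $h$ to $g':C_{k+1}\to\delta(v)$ as follows. For each box instance $(\exists x\Box\exists y\,\psi)(\bar a)\in H$ with key $a$, use (2) to choose $g'(ay)$ with

$$v\models\psi(h\bar a,h(ax),g'(ay)).\tag{4}$$

These words $ay$ lie outside $D_k$ and are distinct by thinness, so the choices do not conflict. The remaining values are arbitrary.

By (3) and (4), every extension of $g'$ to a map $D_{k+1}\to\delta(v)$ verifies $\Gamma'$ at $v$. By induction $\Gamma'$ is open. This holds for every successor, so $\Gamma$ is open. ∎

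*Proof of (⇒) of Theorem 7.* If $w\models\theta$, apply Lemma 8 to $\{\theta\}$ with any $g(\varepsilon)\in\delta(w)$. ∎

## 6 Completeness

*Proof of (⇐) of Theorem 7.* An open tableau for $\{\theta\}$ is a countable tree with a Hintikka set $H_w$ at each node $w$. Take the nodes as worlds and the child relation as $\to$. A node $w$ at depth $k$ has domain $D_k$, and $P(\bar c)$ holds at $w$ iff a member of $H_w$ asserts it. This is an increasing domain model.

We show by induction on $\varphi$ that $\varphi(\bar a)\in H_w$ implies $w\models\varphi(\bar a)$. Let $w$ have depth $k$.

- Literals, conjunctions and disjunctions are covered by conditions 1–3.
- Let $\varphi=\exists x\Box\exists y\,\psi$ and $a=\operatorname{key}(\bar a)$. Every child $v$ has $\psi(\bar a,ax,ay)\in H_v$. So $ax\in D_k$ and $ay\in D_{k+1}$ are the required witnesses.
- Let $\varphi=\forall x\Diamond\forall y\,\chi$. For each $c\in D_k$, some child $v$ has $\chi(\bar a,c,d)\in H_v$ for all $d\in D_{k+1}=\delta(v)$.

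Hence $\theta$ holds at the root. ∎

## 7 Decidability

We now write the definition of an open tableau as a sentence about the tree $\Sigma^*$.

**Definition 9 (Safe formulas).** Individual variables range over $\Sigma^*$ and set variables over its subsets. The atoms are

$$z=z',\qquad z=z's\ \ (s\in\Sigma),\qquad z\in A^*\ \ (A\subseteq\Sigma),\qquad z\in X.$$

*Safe formulas* are built from $\top$, $\bot$, atoms and negated atoms using $\land$, $\lor$, $\forall z$ and $\exists X$.

We may use implications with quantifier-free antecedents. We may also use the constant $\varepsilon$, since $\Phi(\varepsilon)$ is equivalent to $\forall z(z\in\emptyset^*\to\Phi(z))$.

**Lemma 10.** *From $\theta$ one can compute a safe sentence that is true iff $\{\theta\}$ is open.*

*Proof.* A *description* $\gamma$ at depth $k$ gives a quantifier-free formula $\gamma_\varphi(\bar z)$ for each body $\varphi$ of depth $k$. These formulas may have further free variables, called parameters. Given values for the parameters, $\gamma$ describes the set $\Gamma=\{\varphi(\bar a)\mid\gamma_\varphi(\bar a)\text{ is true}\}$. By downward induction on $k$ we build a safe formula $\mathrm{Open}_k[\gamma]$ which, whenever $\Gamma$ is a $k$-label, is true iff $\Gamma$ is open.

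For each subformula $\varphi$ of depth $k$, take a fresh set variable $X_\varphi$ and put

$$\eta_\varphi(\bar z):=\gamma_{\varphi^\circ}(\bar z)\land\operatorname{key}(\bar z)\in X_\varphi .$$

Since $\Gamma^+$ is thin, the sets $H=\{\varphi(\bar a)\mid\eta_\varphi(\bar a)\text{ is true}\}$ obtained by varying $\bar X$ are exactly the subsets of $\Gamma^+$. Such an $H$ is a Hintikka set iff the following hold for all $\bar z,\bar z'$:

- $\gamma_\varphi(\bar z)\to\eta_\varphi(\bar z)$, for each body $\varphi$;
- $\eta_{\alpha\odot\beta}(\bar z)\to\eta_\alpha(\bar z)\odot\eta_\beta(\bar z)$, for each subformula $\alpha\odot\beta$ with $\odot\in\{\land,\lor\}$;
- $\eta_\alpha(\bar z)\land\eta_\beta(\bar z')\to\bigvee_m z_{i_m}\ne z'_{j_m}$, for each pair of literals $\alpha=P(\dots)$ and $\beta=\neg P(\dots)$, where $i_m$ and $j_m$ are the tuple positions of their $m$-th arguments.

Let $\mathrm{Hin}$ be the conjunction of these formulas, with $\bar z,\bar z'$ universally quantified.

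Now let $\varphi$ be a diamond formula of depth $k$ with body $\chi$. Using fresh parameters $\bar b,c$, the successor (1) has the following description $\gamma^\varphi$:

$$\begin{aligned}
\gamma^\varphi_\chi(\bar z,z',z'')&:=\ \bar z=\bar b\ \land\ z'=c\ \land\ z''\in D_{k+1},\\
\gamma^\varphi_\psi(\bar z,z',z'')&:=\ \eta_{\exists x\Box\exists y\psi}(\bar z)\ \land\ z'=\operatorname{key}(\bar z)\,x\ \land\ z''=\operatorname{key}(\bar z)\,y .
\end{aligned}$$

The second line applies to each box formula $\exists x\Box\exists y\,\psi$ of depth $k$. All other bodies receive $\bot$. Finally, put

$$\mathrm{Open}_k[\gamma]:=\exists\bar X\Big(\mathrm{Hin}\land\bigwedge_\varphi\forall\bar b\,\forall c\,\big(\eta_\varphi(\bar b)\land c\in D_k\to\mathrm{Open}_{k+1}[\gamma^\varphi]\big)\Big),$$

where $\varphi$ ranges over the diamond formulas of depth $k$. At the greatest depth this conjunction is empty. The formula is safe, and it is correct by Proposition 6 and the induction hypothesis. The required sentence is $\mathrm{Open}_0[\gamma]$ with $\gamma_\theta=\top$. ∎

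**Lemma 11.** *Given a finite alphabet $\Sigma$ and a safe sentence, it is decidable whether the sentence is true.*

*Proof.* Let $E$ be a finite set of variables. An *automaton* over $E$ has a finite set $Q$ of states, initial states $I\subseteq Q$, and transitions $\Delta\subseteq Q\times2^E\times Q^\Sigma$. It *accepts* a tree $T:\Sigma^*\to2^E$ if it has a *run* on $T$: a map $r:\Sigma^*\to Q$ with $r(\varepsilon)\in I$ and $(r(a),T(a),(r(as))_{s\in\Sigma})\in\Delta$ for all $a$.

Encode a valuation of $E$ by labelling each word with the individual variables that denote it and the set variables that contain it. For each safe $\Phi$ with free variables in $E$, we construct an automaton that accepts the encoding of a valuation iff the valuation satisfies $\Phi$. Its behaviour on other trees is irrelevant.

The cases $\top$ and $\bot$ are trivial. For an atom or negated atom, let the state at $a$ record the set of letters of $a$ and, if $a\neq\varepsilon$, its last letter and the label of its parent. At the node marked $z$, the state and the label determine the truth value, and we allow a transition only if that value is true. For $\land$ take the product of the automata, and for $\lor$ their disjoint union. For $\exists X$, erase $X$ from the labels of all transitions.

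It remains to treat $\forall z\,\Phi$. Let $\mathcal A=(Q,I,\Delta)$ be the automaton for $\Phi$ over $E\cup\{z\}$, where $z\notin E$. Write $T_b$ for $T$ with $z$ added to the label of $b$. We need an automaton $\mathcal B$ that accepts $T$ iff $\mathcal A$ accepts every $T_b$.

The states of $\mathcal B$ are pairs $(U,V)$ of subsets of $Q$, and such a pair is initial if $V\subseteq I$. We allow the transition $((U,V),\ell,(U_s,V_s)_s)$ when:

- (a) some $(q,\ell\cup\{z\},(q_s)_s)\in\Delta$ has $q\in V$ and $q_s\in U_s$ for all $s$;
- (b) for every $t\in\Sigma$ and $q'\in V_t$, some $(q,\ell,(q_s)_s)\in\Delta$ has $q\in V$, $q_t=q'$ and $q_s\in U_s$ for all $s\ne t$;
- (c) for every $q\in U$, some $(q,\ell,(q_s)_s)\in\Delta$ has $q_s\in U_s$ for all $s$.

Suppose $\mathcal A$ has a run $r_b$ on each $T_b$. At the node $a$, put

$$V=\{r_b(a)\mid a\text{ is a prefix of }b\},\qquad U=\{r_b(a)\mid a\text{ is not a prefix of }b\}.$$

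At the root we have $V\subseteq I$. The transitions that the runs $r_b$ use at $a$ give (a) when $b=a$, give (b) when $b$ properly extends $a$, and give (c) otherwise. So $\mathcal B$ accepts $T$.

Conversely, fix a run of $\mathcal B$ on $T$ and a node $b$. Choose a transition of $\mathcal A$ at $b$ by (a). Use (b) to choose matching transitions from the parent of $b$ up to the root, where the state lies in $V\subseteq I$. Every child that leaves this path now has a state in its own set $U$, and (c) continues the run downward from it. So $\mathcal A$ accepts $T_b$.

For a sentence, take $E=\emptyset$, so that there is only one tree. Repeatedly delete any state that has no transition leading entirely into undeleted states. No run uses a deleted state, and from a surviving state a run can be continued forever. Thus the sentence is true iff an initial state survives. ∎

*Proof of Theorem 1.* Put the formula into the form of Section 3, compute the sentence of Lemma 10, and decide it by Lemma 11. The answer is correct by Theorem 7. ∎

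## 8 Conclusion

Over increasing domain models, decidability of $\exists\Box+\Box\exists$ comes down to Proposition 6. A diamond fixes every variable but one, and a box adds only witnesses whose names determine the earlier values. The infinite tableau therefore involves only monadic choices on a tree.

The proof uses the growth of domains when it places the witness $ay$ outside $D_k$. It does not address constant domain models.

## Appendix A: The finite tableau and the complexity bound

This appendix is not used in the proof of Theorem 1.

### A.1 The finite tableau

**Proposition 12.** *Some unsatisfiable $\exists\Box+\Box\exists$ sentence has an open tableau in the calculus of Joshi and Padmanabha (2025, Section 4).*

*Proof.* Consider $\Diamond\forall x\,(\Diamond P_0x\land\exists y\Box\beta(x,y))$, where

$$\beta(x,y):=\neg P_3x\land\bigwedge_{i<3}(\neg P_ix\lor P_{i+1}y).$$

A world witnessing the leading $\Diamond$ has elements $a_0,\dots,a_4$ with $\Box\beta(a_i,a_{i+1})$ for $i<4$. At a successor satisfying $P_0a_0$ we get $P_1a_1$, $P_2a_2$ and $P_3a_3$. This contradicts $\beta(a_3,a_4)$, so the sentence is unsatisfiable.

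In their Definition 7, a path $d_0,d_1,d_2$ whose three nodes carry the same atom is a skolem-forest. Its expansion requires $\Diamond P_0d_j$ for $j\le2$, together with $\Box\beta(d_0,d_1)$ and $\Box\beta(d_1,d_2)$. These requirements can be met, even with a further witness $d_3$ for $d_2$: take one successor world in which $P_id_j$ holds iff $i\le j$. No universal formula remains, and applying the other rules in accordance with this model gives an open tableau. ∎

### A.2 A non-elementary lower bound

We use the following theorem of Stockmeyer (1974). No algorithm running in elementary time decides whether a first-order sentence, with the order $<$ on positions and letter predicates $P_0,P_1$, holds in all finite words over $\{0,1\}$.

**Theorem 13.** *Satisfiability of $\exists\Box+\Box\exists$ over increasing domain models is not decidable in elementary time. In particular, it is not in 2NExpTime.*

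*Proof.* We reduce Stockmeyer's problem to satisfiability in two polynomial-time steps.

*Step 1: from words to safe sentences.* Let $\Sigma=\{0,1\}$. We use only $\bot$ and literals of the forms $x\in Z$, $x\notin Z$ and $y\ne xs$, with $\varepsilon$ kept as a constant. Write $u\lessdot x$ for $x=u0\lor x=u1$, which will occur only in antecedents. With $Z$ and $u$ fresh, put

$$G_x(a,b,\Psi):=\exists Z\,\big(a\notin Z\land b\in Z\land\forall u\forall x\,(u\lessdot x\land u\notin Z\land x\in Z\to\Psi)\big).$$

If $a$ is not a prefix of $b$, this formula is true: take $Z$ to be the set of prefixes of $b$. If $a$ is a prefix of $b$, the formula says that $\Psi$ holds for some prefix $x$ of $b$ longer than $a$. Indeed, the path from $a$ to $b$ must enter $Z$. Conversely, given such an $x$, take $Z=x\Sigma^*$. In particular, $a\not\preceq b:=G_x(a,b,\bot)$, with $x$ fresh, says that $a$ is not a prefix of $b$.

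Let $\chi$ be a first-order sentence about words. Write it without negation, using the atoms $x<y$, $x\le y$, $P_0x$ and $P_1x$. Identify the positions of a word $b$ with its non-empty prefixes. Define a translation that commutes with $\land$ and $\lor$ by

$$\begin{aligned}
(x<y)^\dagger&:=y\not\preceq x, & (\exists x\,\alpha)^\dagger&:=G_x(\varepsilon,b,\alpha^\dagger),\\
(x\le y)^\dagger&:=\forall u\,(u\lessdot x\to y\not\preceq u), & (\forall x\,\alpha)^\dagger&:=\forall u\forall x\,(u\lessdot x\to x\not\preceq b\lor\alpha^\dagger),\\
(P_0x)^\dagger&:=\forall u\ x\ne u1, & (P_1x)^\dagger&:=\forall u\ x\ne u0 .
\end{aligned}$$

By induction, $\alpha^\dagger$ is true of given positions of $b$ iff $\alpha$ holds of them in $b$. So $\Phi:=\forall b\,\chi^\dagger$ is true iff $\chi$ holds in all finite words.

*Step 2: from $\Phi$ to a modal formula.* Rename variables so that none is quantified twice in $\Phi$. Let $n$ be the quantifier depth of $\Phi$, and put $\boxdot\alpha:=\bigwedge_{i=0}^n\Box^i\alpha$. As in the infinity axiom of Liu et al. (2023), we use boxes to keep predicates fixed across worlds.

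Replace $\varepsilon$ by a free variable $e$, and $\bot$ by a contradiction. Replace the literals $x\in Z$, $x\notin Z$ and $y\ne xs$ by $Zx$, $\neg Zx$ and $\neg S_sxy$. Keep $\land$ and $\lor$, and with $z$ fresh put

$$(\forall x\,\Psi)^*:=\forall x\Diamond\Psi^*,\qquad(\exists Z\,\Psi)^*:=\Diamond\forall z\,\big((\boxdot Zz\lor\boxdot\neg Zz)\land\Psi^*\big).$$

We claim that $\Phi$ is true iff the following $\exists\Box+\Box\exists$ formula is satisfiable:

$$\theta_\Phi:=\Diamond\forall x\,\big(\exists y\Box\boxdot S_0xy\ \land\ \exists y\Box\boxdot S_1xy\ \land\ \Diamond\Phi^*\big).$$

Suppose $\Phi$ is true. Take as worlds the partial maps from the set variables of $\Phi$ to subsets of $\Sigma^*$, with $v\to v'$ iff $v\subseteq v'$. Every domain is $\Sigma^*$. At $v$, interpret $S_s$ by $\{(a,as)\mid a\in\Sigma^*\}$ and $Z$ by $v(Z)$, or by $\emptyset$ if $v(Z)$ is undefined. Let $e$ denote $\varepsilon$.

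If a subformula $\Psi$ is true under a valuation $\nu$ of the variables quantified above it, then $\Psi^*$ holds under $\nu$ at the world given by the set part of $\nu$. This follows by induction: for $\forall x$ stay at the same world, and for $\exists Z$ extend the world by the chosen set. Hence $\theta_\Phi$ holds at the empty map. This model may have uncountably many worlds. However, Sections 3 and 5 do not use countability, and Section 6 then produces a countable model.

Conversely, suppose $\theta_\Phi$ is satisfied, and let $w$ witness its leading $\Diamond$. Define $h:\Sigma^*\to\delta(w)$ by letting $h(\varepsilon)$ be the value of $e$ and $h(as)$ a witness for $\exists y\Box\boxdot S_s(h(a),y)$. Call a world $v$ reachable from $w$ *$m$-faithful* to a valuation $\nu$ if the following hold at all worlds reachable from $v$ in at most $m$ steps:

- $S_s(h(a),h(as))$ is true for all $a$ and $s$;
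- $Z(h(a))$ is true iff $a\in\nu(Z)$, for all $a$ and all $Z$ on which $\nu$ is defined.

Let $\Psi$ be a subformula of $\Phi$ of quantifier depth at most $m\le n$. We show by induction that if $v$ is $m$-faithful to $\nu$ and $\Psi^*$ holds at $v$ under $h\circ\nu$, then $\Psi$ is true under $\nu$. Literals and Boolean connectives are immediate.

For $\forall x\,\Psi'$, each word $a$ gives a successor of $v$ at which $\Psi'^*$ holds with $x\mapsto h(a)$. That successor is $(m-1)$-faithful, so the induction hypothesis applies.

For $\exists Z\,\Psi'$, let $v'$ be the successor supplied by the translation, and extend $\nu$ by $\nu(Z)=\{a\mid v'\models Z(h(a))\}$. The conjunct $\boxdot Zz\lor\boxdot\neg Zz$ makes $v'$ $(m-1)$-faithful to this valuation, and the induction hypothesis applies again.

Finally, some successor of $w$ satisfies $\Phi^*$, and it is $n$-faithful to the empty valuation. So $\Phi$ is true. ∎

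## References

Börger, E.; Grädel, E.; and Gurevich, Y. 2001. *The Classical Decision Problem*. Springer.

Jeandel, E., and Theyssier, G. 2013. Subshifts as models for MSO logic. *Information and Computation* 225:1–15.

Joshi, V., and Padmanabha, A. 2025. A decidable bundled fragment of first-order modal logic without finite model property. arXiv:2506.01421.

Kripke, S. A. 1962. The undecidability of monadic modal quantification theory. *Mathematical Logic Quarterly* 8(2):113–116.

Liu, M.; Padmanabha, A.; Ramanujam, R.; and Wang, Y. 2023. Are bundles good deals for first-order modal logic? *Information and Computation*, article 105062.

Muller, D. E., and Schupp, P. E. 1995. Simulating alternating tree automata by nondeterministic automata: New results and new proofs of the theorems of Rabin, McNaughton and Safra. *Theoretical Computer Science* 141:69–107.

Padmanabha, A.; Ramanujam, R.; and Wang, Y. 2018. Bundled fragments of first-order modal logic: (un)decidability. In *FSTTCS 2018*, LIPIcs 122, 43:1–43:20.

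Rabin, M. O. 1969. Decidability of second-order theories and automata on infinite trees. *Transactions of the American Mathematical Society* 141:1–35.

Stockmeyer, L. J. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT.

Wang, Y. 2017. A new modal framework for epistemic logic. In *Proceedings of TARK 2017*, 515–534.

Wolter, F., and Zakharyaschev, M. 2001. Decidable fragments of first-order modal logics. *Journal of Symbolic Logic* 66(3):1415–1438.
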